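\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tch}{\mathrm{TCH}_{\lambda}}
\newcommand{\stch}{\mathrm{STCH}^{\mu}_{\lambda}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\vspace{5pt}\noindent\textbf{#1}}

\title{Traversing the Pareto Front at the Cost of One Objective:\\ Minimax Optimal Preference-Free Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, the sample complexity of multi-objective reinforcement learning under Tchebycheff scalarization. For episodic problems with $S$ states, $A$ actions, horizon $H$ and $m$ unknown rewards, Qiu et al.\ (2024) obtained $\tO(mH^4S^2A/\eps^2)$ episodes for one preference and $\tO(H^6S^2A/\eps^2)$ for preference-free learning. We show that $\tO(H^3SA/\eps^2)$ episodes suffice for every $\eps\in(0,1]$, with no burn-in term and only polylogarithmic dependence on $m$. One dataset serves all preferences simultaneously, for Tchebycheff scalarization and for its smooth version with any smoothing parameter, and the algorithm runs in polynomial time. The rate matches the lower bound for a single objective. We then consider preferences in $[0,1]^m$ of total mass at most $R$. For these we prove that the complexity is $\tilde\Theta(RH^3SA/\eps^2)$ when $R\le\min\{m,S,H^2/\eps^2\}$ and $\eps$ is below an absolute constant.
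\end{abstract}

\section{Introduction}

In multi-objective reinforcement learning (MORL), several reward functions share one environment, and a user selects a trade-off among them by giving a preference vector. Qiu, Zhang, Yang, Lyu and Zhang \cite{qiu} made the case for Tchebycheff scalarization as the way to turn a preference into a policy: it can single out any point of the Pareto front, including points inside a flat face, which linear weights cannot separate. They also showed that one round of exploration can serve all later preferences. Their exploration bound, $\tO(H^6S^2A/\eps^2)$, exceeds the cost of learning a single objective by a factor $H^3S$.

Later work brought the cost of many objectives down to logarithmic factors in two cases: a finite list of known rewards \cite{chen}, and linear scalarization with a simulator \cite{wang}. In both, each query asks for a policy that is good for one scalar reward. A Tchebycheff query asks for more. Its solution is typically a mixture that balances many objectives, so the mixed policies must be evaluated on each objective separately. Doing this uniformly over preferences by a covering argument costs a factor $\min\{m,S\}$. This leaves the following question:
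\begin{center}
\emph{Is learning Tchebycheff-optimal policies for all preferences at once\\ any harder than learning one optimal policy for one reward?}
\end{center}
We show that it is not, up to logarithmic factors.

\head{Contribution.} The results are as follows.
\begin{itemize}
\item We give a polynomial-time preference-free algorithm that uses $\tO(H^3SA/\eps^2)$ episodes for any $\eps\le1$ (Theorem~\ref{thm:main}). Its guarantee holds simultaneously for all preferences and all smoothing parameters. This improves the sample complexity in all four learning guarantees of \cite{qiu}, and it is optimal (Theorem~\ref{thm:low1}).
\item The exploration stage ignores rewards and has no lower-order term in $S^2$. As a by-product, for $\eps\le1$ it removes the term $H^4S^2A/\eps$ from the reward-agnostic bound of \cite{ridel} (Remark~\ref{rem:agn}).
\item For preferences of total mass at most $R$, we prove an upper bound linear in $R$ and a matching lower bound (Theorems~\ref{thm:R} and~\ref{thm:lowR}). Thus the mass of the preference vector, rather than its dimension, governs the cost.
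\end{itemize}

\head{Related Work.} Table~\ref{tab} lists the closest episodic results. Among preference-free bounds that apply to our target, the best we know comes from reward-free exploration \cite{menard}. It evaluates every policy for every given reward with $\tO(H^3S^2A/\eps^2)$ episodes, and the extra factor $S$ is unavoidable for that task \cite{jin,ridel}. Bounds for approachability and for linear preferences \cite{yu,mir,wu} carry a factor $\min\{m,S\}$. Wang \cite{wang} reduced this factor to $\min\{\log(em),S\}$ for linear scalarization in discounted problems with known rewards and a simulator. Wang also pointed out a normalization problem in the lower bound stated in \cite{wu}. A safe version of the framework of \cite{qiu} is studied in \cite{safe}.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Work & Target & Episodes, up to logarithms\\
\midrule
\cite{qiu} & Tchebycheff, one preference & $mH^4S^2A/\eps^2$\\
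\cite{qiu} & Tchebycheff, preference-free & $H^6S^2A/\eps^2$\\
\cite{menard} & all reward functions & $H^3S^2A/\eps^2$\\
\cite{yu} & one convex target set, Euclidean norm & $\min\{m,S\}H^3SA/\eps^2$\\
\cite{mir} & all linear weights, Euclidean norm & $\min\{m,S\}H^4SA/\eps^2+H^3S^2A/\eps$\\
\cite{ridel} & $m$ fixed rewards, revealed later & $H^3SA/\eps^2+H^4S^2A/\eps$\\
\cite{chen} & $m$ rewards, known in advance & $H^3SA/\eps^2$\\
\midrule
This paper & (smooth) Tchebycheff, all preferences & $H^3SA/\eps^2$\\
\bottomrule
\end{tabular}
\caption{Episodic upper bounds for $\eps\le1$. Learning a list of $m$ rewards corresponds to the preferences $e_1,\dots,e_m$ only.}\label{tab}
\end{table}

Several of our tools come from earlier work.
\begin{itemize}
\item \emph{Exploration.} Truncated bonuses of order $1/n$ are from \cite{menard}. Our estimator is a multi-level form of the reference--advantage decomposition \cite{zzj}. Exploration policies are replayed to get fresh data in \cite{chen}, and visit counts are thinned to gain independence in \cite{lishi}.
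\item \emph{Planning.} Frank--Wolfe over mixtures of policies appears in \cite{hazan}, and the total variance argument in \cite{azar}. Chaining over increments of optimal values is used by Wang \cite{wang}, and Lemma~\ref{lem:chain} is an episodic relative of that argument.
\item \emph{Lower bounds.} We use the waiting state and tree of \cite{dom} and the paired perturbations of \cite{jin}. Reward coordinates that encode an action also appear in \cite{wang}.
\end{itemize}
The main new ingredients are the trade-off between sparsity and variance explained in Section~\ref{sec:sketch}, the coverage bound of Lemma~\ref{lem:cov}, and the use of Tchebycheff queries to force moment matching in the lower bound.

\head{Notation.} We write $[n]=\{1,\dots,n\}$, $\Delta_m$ for the probability simplex, $e_i$ for its vertices, $\odot$ for the entrywise product, and $u_+=\max\{u,0\}$. The number of nonzero entries of $\theta$ is $\|\theta\|_0$. Logarithms are natural unless a base is shown. The symbols $\tO$ and $\tilde\Theta$ hide powers of $\log(mHSA/(\eps\delta))$.

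\section{Problem Formulation}

\noindent\textbf{Multi-Objective Markov Decision Process.} There are $S$ states, $A$ actions, $H$ steps and $m$ objectives. Every episode starts at $s_1$. We call $x=(h,s,a)$ a \emph{triple}. A visit to $x$ produces an \emph{outcome}, which consists of a reward vector in $[0,1]^m$ with mean $(r_i(x))_{i\in[m]}$ and a next state with law $P_x$. Given $x$, the outcome is independent of the past. Both $r$ and $P$ are unknown.

\head{Value Function.} Let $\Pi$ be the class of randomized, possibly history-dependent policies. It contains the \emph{mixtures}, which draw one policy at the start of an episode and then follow it. Every member of $\Pi$ has the same values as some stochastic Markov policy, so the optimal values below agree with those for the stochastic class in \cite{qiu}. Let $V_i^\pi\in[0,H]$ be the expected total $i$-th reward of $\pi$. Put $V_i^*=\max_\pi V_i^\pi$ and $V_\theta^\pi=\sum_i\theta_iV_i^\pi$ for $\theta\in\mathbb R^m$.

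A \emph{value sequence} is a list $f=(f_h)_{h\le H+1}$ of functions of the state with $f_{H+1}=0$. For $x=(h,s,a)$ we abbreviate $f(x)=f_h(s)$ and $P_xf=\sum_{s'}P_x(s')f_{h+1}(s')$.

\section{Optimization Targets and Learning Goal}

For $y\in\mathbb R^m$, let $\Phi_0(y)=\max_iy_i$ and $\Phi_\mu(y)=\mu\log\sum_ie^{y_i/\mu}$ for $\mu>0$.

\begin{definition}[Tchebycheff Scalarizations \cite{qiu,lin}]
For a preference $\lambda\in[0,1]^m$, a regularizer $\iota\in[0,1]$ and a smoothing parameter $\mu\ge0$, put
\[
\stch(\pi)=\Phi_\mu\Big(\big(\lambda_i(V_i^*+\iota-V_i^\pi)\big)_{i\in[m]}\Big).
\]
The case $\mu=0$ is the Tchebycheff scalarization $\tch(\pi)$.
\end{definition}

\head{Learning Goal.} A preference-free algorithm interacts for a fixed number of episodes. It then outputs a rule $\lambda\mapsto\hat\pi_\lambda$ that needs no further interaction. For given $\mu$ and $\iota$, the algorithm is \emph{$(\eps,\delta)$-correct on $\Lambda$} if in every environment, with probability at least $1-\delta$,
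\begin{equation}\label{eq:goal}
\stch(\hat\pi_\lambda)-\min_{\pi\in\Pi}\stch(\pi)\le\eps\qquad\text{for all }\lambda\in\Lambda.
\end{equation}
The quantifier over $\lambda$ is inside the event, so a user may choose preferences after seeing earlier answers. The setting of \cite{qiu} is $\Lambda=\Delta_m$.

\section{Preference-Free MORL via Rounded Scalarization}\label{sec:main}

\noindent\textbf{Algorithm.} The exploration stage uses $2T$ episodes. Throughout,
\[
L=\lceil4\log(mT/\delta)\rceil,\qquad n_0=HL^3,\qquad J=\lceil\log_2(8H/\eps)\rceil,\qquad \zeta=H2^{-J}\in(\eps/16,\eps/8].
\]
Ties between actions are always broken by a fixed order.

Algorithm~\ref{alg:exp} maintains a nonincreasing uncertainty score $Q(x)\in[0,1]$. At the $n$-th visit to $x$ it stores the next state $s_{x,n}$ and the current next-step score function $f_{x,n}$. It then computes an upper estimate of $P_xf_{x,n}$ as follows. Let $p=\lfloor\log_2n\rfloor$. For $0\le j\le p$, let $F_j=f_{x,n-2^j+1}$, and let $\mathbb A_j[F]=2^{-j}\sum_{l=n-2^j+1}^nF(s_{x,l})$ be the average of $F$ over the last $2^j$ next states. Define
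\begin{equation}\label{eq:U}
U_{x,n}=\Big(\sqrt{\mathbb A_p[F_p]}+\sqrt{L2^{-p}}\Big)^2-\sum_{j=0}^{p-1}\Big(\sqrt{\mathbb A_j[F_{j+1}-F_j]}-\sqrt{L2^{-j}}\Big)_+^2 .
\end{equation}
Scores only decrease, so $F_{j+1}\ge F_j$. The formula follows the identity $F_0=F_p-\sum_{j<p}(F_{j+1}-F_j)$. Each term is estimated from samples drawn after that term was fixed.

\begin{algorithm}[t]
\caption{Exploration Stage}\label{alg:exp}
\begin{algorithmic}[1]
\State Set $Q\equiv1$ and $N\equiv0$.
\For{$t=1,\dots,T$}
\State Let $W^t_h(s)=\max_aQ(h,s,a)$ and $W^t_{H+1}=0$. Let $\pi^t$ be greedy for $Q$.
\State Run $\pi^t$ for one episode.
\For{each visited triple $x=(h,s_h^t,a_h^t)$}
\State Increase $N(x)$ by one and let $n=N(x)$. Store $f_{x,n}=W^t_{h+1}$ and $s_{x,n}=s^t_{h+1}$.
\State $Q(x)\gets\min\{Q(x),\ n_0/n+(U_{x,n})_+\}$.
\EndFor
\EndFor
\State Let $B=\{x:Q(x)=1\}$, and let $n(x)=\lceil N(x)/8\rceil$ for $x\notin B$.
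\State Replay: run each of $\pi^1,\dots,\pi^T$ once more.
\State For $x\notin B$, let $\hat r(x)$ and $\hat P_x$ be the empirical mean reward and next-state law of the first $n(x)$ replay outcomes at $x$ (zero if there are fewer). For $x\in B$, set $\hat r(x)=0$ and $\hat P_x=0$.
\State \textbf{Return} $(\hat r,\hat P)$.
\end{algorithmic}
\end{algorithm}

In the empirical model $(\hat r,\hat P)$, an episode stops when it meets $B$. For $\theta\ge0$ put $\hat r_\theta=\sum_i\theta_i\hat r_i$. Backward induction for the reward $\hat r_\theta$ gives an optimal value $\hat V_\theta^*$ at $s_1$ and a deterministic greedy policy $\pi_\theta$. We write $\hat V_\theta^\pi$ for the empirical value of $\pi$, and use the subscript $i$ when $\theta=e_i$.

Algorithm~\ref{alg:plan} runs Frank--Wolfe on the smoothed empirical objective. Before each call to backward induction it rounds the weight vector. Here $\lfloor\vartheta\rfloor_j$ denotes $\vartheta$ with each entry rounded down to a multiple of $4^{-j}$.

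\begin{algorithm}[t]
\caption{Planning Stage}\label{alg:plan}
\begin{algorithmic}[1]
\State \textbf{Input:} $\lambda,\mu,\iota$ and $(\hat r,\hat P)$. Set $\nu=\max\{\mu,\zeta/L\}$ and $\hat\pi^0=\pi_0$, the greedy policy for $\theta=0$.
\For{$q=0,1,2,\dots$}
\State $y_i^q=\lambda_i(\hat V_i^*+\iota-\hat V_i^{\hat\pi^q})$ for $i\in[m]$, and $w^q=\nabla\Phi_\nu(y^q)\in\Delta_m$.
\State $\theta^q=\lfloor w^q\odot\lambda\rfloor_J$ and $g_q=\hat V^*_{\theta^q}-\hat V^{\hat\pi^q}_{\theta^q}$.
\State If $g_q\le2\zeta$, \textbf{return} $\hat\pi_\lambda=\hat\pi^q$.
\State Let $\hat\pi^{q+1}$ be the mixture $(1-\eta_q)\hat\pi^q+\eta_q\pi_{\theta^q}$, where $\eta_q=g_q\zeta/(2LH^2)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\head{Theoretical Result.} Our main theorem is the following.

\begin{theorem}[Guarantee for All Preferences]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $\eps\in(0,1]$, $\delta\in(0,1)$ and
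\[
T\ge C_0\,\frac{H^3SA\,L^5}{\eps^2}.
\]
Then with probability at least $1-\delta$, Algorithms~\ref{alg:exp} and~\ref{alg:plan} satisfy \eqref{eq:goal} simultaneously for all $\lambda\in\Delta_m$, $\mu\ge0$ and $\iota\in[0,1]$. Algorithm~\ref{alg:plan} always stops after $\mathcal O(LH^2/\eps^2)$ iterations.
\end{theorem}

Since $L$ is logarithmic in $T$, a total of $\tO(H^3SA/\eps^2)$ episodes suffices. The next statement shows that this is optimal. It is the single-objective bound of \cite{dom}, and we include a short proof that covers randomized output policies.

\begin{theorem}[Lower Bound]\label{thm:low1}
Let $S\ge8$, $A\ge2$, $H\ge3\log_2S$, $\eps\le H/64$, $\mu=0$ and $\iota\in[0,1]$. Any algorithm that is $(\eps,0.1)$-correct on $\{e_1\}$ uses $\Omega(H^3SA/\eps^2)$ episodes.
\end{theorem}

\begin{remark}[Comparison with \cite{qiu}]
Theorem~\ref{thm:main} saves a factor $H^3S$ over the preference-free bounds of \cite{qiu} and a factor $mHS$ over the single-preference bounds. The number of planning iterations has the same order as in their Tchebycheff planner.
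\end{remark}

\begin{remark}[Reward-Agnostic Exploration]\label{rem:agn}
The actions of Algorithm~\ref{alg:exp} do not depend on the rewards. So $m$ fixed deterministic rewards may be revealed after exploration, and the preferences $e_1,\dots,e_m$ give an $\eps$-optimal policy for each. For $\eps\le1$ this removes the burn-in terms of \cite{liyan,ridel}. The algorithm of \cite{chen} needs the rewards during exploration, but it also covers $1<\eps\le H$ and has a sharper dependence on $\log m$.
\end{remark}

\section{Extension to Unnormalized Preferences}\label{sec:ext}

An error $\eps$ in $\tch$ allows a slack of $\eps/\lambda_i$ in objective $i$. A user who wants many objectives controlled to accuracy about $\eps$ therefore needs preferences outside the simplex. For an integer $R\in[m]$, let
\[
\Lambda_R=\{\lambda\in[0,1]^m:\ \|\lambda\|_1\le R\}.
\]

\head{Algorithm.} Only the grid changes: $\lfloor\vartheta\rfloor_j$ now rounds each entry down to a multiple of $4^{-j}/R$.

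\head{Theoretical Result.} Rescaling $\lambda$ and applying Theorem~\ref{thm:main} would cost a factor $R^2$. The correct factor is $R$.

\begin{theorem}[Guarantee on $\Lambda_R$]\label{thm:R}
Theorem~\ref{thm:main} holds with $\Lambda_R$ in place of $\Delta_m$ provided that $T\ge C_0RH^3SAL^5/\eps^2$.
\end{theorem}

\begin{theorem}[Lower Bound on $\Lambda_R$]\label{thm:lowR}
There are absolute constants $c,C>0$ with the following property. Let $S\ge8$, $A\ge2$, $H\ge3\log_2S$, $\eps\le10^{-5}$, $\mu=0$ and $\iota\in[0,1]$. Suppose that
\[
D:=\min\{R,S,H^2/\eps^2\}\ge C\log(HSA).
\]
Then any algorithm that is $(\eps,0.1)$-correct on $\Lambda_R$ uses at least $cDH^3SA/\eps^2$ episodes, even if the rewards are deterministic and known.
\end{theorem}

When $D<C\log(HSA)$, Theorem~\ref{thm:low1} gives the same bound up to a logarithm. Under the stated conditions on $S,A,H,\eps$, the minimax complexity of Tchebycheff scalarization on $\Lambda_R$ is therefore $\tilde\Theta(RH^3SA/\eps^2)$ for all $R\le\min\{m,S,H^2/\eps^2\}$.

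\section{Theoretical Analysis}\label{sec:sketch}

This section outlines the arguments and omits logarithms. Complete proofs are in the appendix.

\subsection{Proof Sketch of Theorems~\ref{thm:main} and~\ref{thm:R}}

Take $R=1$ and $\mu=0$. The exploration stage ensures that every policy rarely meets $B$, and that the expected sum of $1/n(x)$ along its trajectory, up to that meeting, is at most $\kappa\approx HSA/T$.

Suppose that $\theta$ is a grid vector with $k$ nonzero entries, and that $\pi_\theta$ falls short of the empirical optimum of objective $i$ by $g_i$. A union bound over such $\theta$ costs a factor $k$. However, the shortfall has total variance only about $Hg_i$. So the error in evaluating $\pi_\theta$ on objective $i$ is about
\[
\sqrt{H^2\kappa}+\sqrt{Hg_i\,k\,\kappa}.
\]
Let $\tau$ be the empirical Tchebycheff value of the output. Two facts now offset each other. First, $\lambda_ig_i\le\tau$ on average over the mixture. Second, an objective survives the rounding only if $\lambda_i\gtrsim\tau/H$, so $k\lesssim H/\tau$. In words, a small $\tau$ means small variance, and a large $\tau$ means few active objectives. The product $k\tau$ is at most about $H$, so the weighted error is about $\sqrt{H^2\kappa}=\sqrt{H^3SA/T}$.

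For larger $\mu$, more objectives are active. This is compensated by the smoothness of $\Phi_\mu$, because the coordinate errors then enter only at second order.

\subsection{Proof Sketch of Theorem~\ref{thm:lowR}}

We hide a vector of about $D$ signs in each of about $HSA$ transition laws. A pair of opposite objectives lets a Tchebycheff query prescribe the value of a linear statistic of the policy. With about $D$ such pairs, a query can nearly prescribe the policy's behavior and still demand one more accurate value. A rule that answers all queries then determines most of the hidden signs, and each transition law needs about $DH^2/\eps^2$ samples for this.

\section{Conclusion}

Up to logarithmic factors, all Tchebycheff and smooth Tchebycheff preferences in the simplex can be served with the number of episodes needed for one objective. Outside the simplex, the cost is linear in the mass $R$ throughout the range $R\le\min\{m,S,H^2/\eps^2\}$. We have not optimized the logarithms. We do not obtain the optimal rate for $1<\eps\le H$, and we do not treat deterministic policy classes.

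\appendix

\section{Proofs of the Upper Bounds in Sections~\ref{sec:main} and~\ref{sec:ext}}

Since $\Delta_m\subseteq\Lambda_1$, it suffices to prove Theorem~\ref{thm:R}. Put
\[
\kappa=1200\,HSAL/T,\qquad \sigma=\sqrt{RH^2L^3\kappa}.
\]
The hypothesis on $T$ gives $\sigma^2\le1200\eps^2/(C_0L)$. With $C_0=4\cdot10^8$ we therefore have
\begin{equation}\label{eq:par}
\sigma\le\frac{\zeta}{36\sqrt L}\le\frac{\zeta}{72},\qquad R4^J\le T,\qquad L\ge\max\{4,\ J,\ 1+\log_2T,\ \log m\}.
\end{equation}
In each of the two passes of Algorithm~\ref{alg:exp}, we realize the randomness by attaching an independent i.i.d.\ list of outcomes to every triple. The $n$-th visit reveals the $n$-th entry.

Let $P_x^\circ=P_x$ for $x\notin B$ and $P^\circ_x=0$ for $x\in B$. Let $d^\pi(x)$ be the probability, in the true environment, that $\pi$ visits $x$ without having visited $B$ at an earlier step. Write $\ip{d^\pi}{u}=\sum_xd^\pi(x)u(x)$. Then $\ip{d^\pi}{1}\le H$. Telescoping along the trajectory stopped at $B$ gives, for every value sequence $f$,
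\begin{equation}\label{eq:flow}
f_1(s_1)=\ip{d^\pi}{f-P^\circ f}.
\end{equation}

\subsection{Lemmas for Theorem~\ref{thm:R}}

\begin{lemma}[Coverage]\label{lem:cov}
With probability at least $1-\delta/2$, the replay visits every $x\notin B$ at least $n(x)$ times, and every $\pi\in\Pi$ satisfies
\begin{equation}\label{eq:cov}
\sum_{x\notin B}\frac{d^\pi(x)}{n(x)}\le\kappa,\qquad\sum_{x\in B}d^\pi(x)\le n_0\kappa .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Part 1) Accuracy of $U_{x,n}$.} Fix $x,n,j$. The function $F$ to which $\mathbb A_j$ is applied in \eqref{eq:U} has values in $[0,1]$. It is determined before entry $n-2^j+1$ of the list at $x$ is revealed. Given the past at that moment, the unrevealed entries are i.i.d. By Lemma~\ref{lem:conc}(a), except with probability $2e^{-L}$,
\[
\big|\sqrt{\mathbb A_j[F]}-\sqrt{P_xF}\big|\le\sqrt{L2^{-j}}.
\]
Assume this for all $x,n,j$.

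Fix $x$ and let $N=N(x)$ be its final count. Put $u_l=P_xf_{x,l}$ for $l\le N$ and $u_l=0$ for $l>N$. This sequence is nonincreasing. We use the identity for $F_0$ after \eqref{eq:U}, together with the inequality $(\sqrt G-2b)_+^2\ge G-4b\sqrt G$ for $G,b\ge0$. They give
\begin{equation}\label{eq:sand}
u_n\le U_{x,n}\le u_n+\mathrm{err}_n,
\end{equation}
where
\[
\mathrm{err}_n=4\sqrt{\frac{Lu_{n-2^p+1}}{2^p}}+\frac{4L}{2^p}+4\sum_{j<p}\sqrt{\frac{L(u_{n-2^{j+1}+1}-u_{n-2^j+1})}{2^j}} .
\]

\textbf{Part 2) Total error at one triple.} Let $\Gamma_x=\sum_lu_l$. At most $2^p$ values of $n$ share a given $p$, and their indices $n-2^p+1$ are distinct. By Cauchy--Schwarz, their first two terms sum to at most $4\sqrt{L\Gamma_x}+4L$. For a fixed $j$, we have
\[
\sum_{l\ge1}l\,(u_l-u_{l+2^j})=\sum_{l\ge1}\min\{l,2^j\}u_l\le2^j\Gamma_x .
\]
Since $\sum_{l\le N}1/l\le L$, Cauchy--Schwarz gives
\[
\sum_{l\le N}\sqrt{L2^{-j}(u_l-u_{l+2^j})}\le L\sqrt{\Gamma_x}.
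\]
Each of $p$ and $j$ takes at most $L$ values. Hence
\begin{equation}\label{eq:errsum}
\sum_{n\le N}\mathrm{err}_n\le8L^2\sqrt{\Gamma_x}+4L^2\le\Gamma_x/H+17HL^4 .
\end{equation}

\textbf{Part 3) The final score is small.} Let $Z_h=\sum_{t\le T}W^t_h(s^t_h)$. Since $\pi^t$ is greedy, each summand is the score of the visited triple. That score is $1$ at the first visit and at most $n_0/n+U_{x,n}$ at visit $n+1$. By \eqref{eq:sand} and \eqref{eq:errsum},
\[
Z_h\le(1+1/H)\sum_{x\text{ at step }h}\Gamma_x+19SAHL^4 .
\]
The sum on the right is the sum over $t$ of the conditional means of $W^t_{h+1}(s^t_{h+1})$, given the history up to $a_h^t$. By Lemma~\ref{lem:conc}(c) with $\eta=1/H$, it is at most $(1+1/H)Z_{h+1}+2HL$, except with probability $e^{-L}$. Thus
\[
Z_h\le(1+1/H)^2Z_{h+1}+20SAHL^4 .
\]
As $Z_{H+1}=0$, we get $Z_1\le20e^2SAH^2L^4\le n_0\kappa T/8$. Let $W_h(s)=\max_aQ(h,s,a)$ for the final $Q$. By monotonicity, $W_1(s_1)\le Z_1/T\le n_0\kappa/8$.

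\textbf{Part 4) The final score certifies coverage.} If $x\in B$, then $W(x)=1$. If $x\notin B$, then $Q(x)=n_0/n+(U_{x,n})_+$ for some $n\le N(x)$. In that case \eqref{eq:sand} and monotonicity give
\[
W(x)\ge Q(x)\ge n_0/N(x)+P_xW,
\]
and $Q(x)<1$ forces $N(x)>n_0$. Now \eqref{eq:flow} yields
\[
\sum_{x\in B}d^\pi(x)+n_0\sum_{x\notin B}\frac{d^\pi(x)}{N(x)}\le W_1(s_1)\le\frac{n_0\kappa}8 .
\]
Since $n(x)\ge N(x)/8$, this proves \eqref{eq:cov}.

\textbf{Part 5) The replay has enough data.} Let $\bar N(x)$ be the sum over $t$ of the probability that $\pi^t$ visits $x$. Let $N'(x)$ be the replay count. Apply Lemma~\ref{lem:conc}(c) to the first pass, and then, conditionally on the first pass, to the replay with $\eta=1$. Except with probability $2e^{-L}$,
\[
N(x)\le2\bar N(x)+L\le4N'(x)+5L .
\]
For $x\notin B$ we have $N(x)>n_0\ge10L$, so $N'(x)\ge N(x)/8$. As $N'(x)$ is an integer, $N'(x)\ge n(x)$.

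The failure probabilities add up to at most $(2HSATL+H+2HSA)e^{-L}\le T^2e^{-L}\le\delta/2$.
\end{proof}

Let $\Theta$ be the set of $\theta\ge0$ whose entries are multiples of $4^{-J}/R$ and which satisfy $\|\theta\|_1\le1$ and $\|\theta\|_0\le R2^J=RH/\zeta$. It contains $0$ and every $e_i$. Let $\Theta'$ be the set of $\theta\in\Theta$ with $\sum_i\sqrt{\theta_i}\le\sqrt R$. It also contains $0$ and every $e_i$.

\begin{lemma}[Rounding]\label{lem:round}
Let $\vartheta\ge0$ satisfy $\|\vartheta\|_1\le1$ and $\sum_i\sqrt{\vartheta_i}\le\sqrt R$. For $1\le j\le J$,
\[
\lfloor\vartheta\rfloor_j\in\Theta',\qquad\|\vartheta-\lfloor\vartheta\rfloor_j\|_1\le2^{-j},\qquad\|\lfloor\vartheta\rfloor_j\|_0\le R2^j .
\]
The hypothesis holds for $\vartheta=w\odot\lambda$ whenever $w\in\Delta_m$ and $\lambda\in\Lambda_R$.
\end{lemma}

\begin{proof}
Put $\gamma=4^{-j}/R$. Entry $i$ loses at most $\min\{\gamma,\vartheta_i\}\le\sqrt{\gamma\vartheta_i}$, so the total loss is at most $\sqrt{\gamma R}=2^{-j}$. The entry stays nonzero only if $\sqrt{\vartheta_i/\gamma}\ge1$, so at most $\sqrt{R/\gamma}=R2^j$ entries do. The grids are nested, which gives membership in $\Theta'$. The last claim follows from $\lambda_i\le1$ and Cauchy--Schwarz.
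\end{proof}

Let $\hat v_\theta^*$ and $\hat v_\theta^\pi$ be the value sequences, in the empirical model with reward $\hat r_\theta$, of an optimal policy and of a Markov policy $\pi$. For a value sequence $f$, put
\[
\xi_f(x)=\hat P_xf-P_x^\circ f,\qquad\Var_x(f)=P^\circ_x(f^2)-(P^\circ_xf)^2 .
\]
Both vanish on $B$.

\begin{lemma}[Concentration]\label{lem:event}
With probability at least $1-\delta$, the bounds \eqref{eq:cov} and the following statements hold.
\begin{itemize}
\item[(a)] For all $\pi\in\Pi$ and $\theta\in\Theta$, we have $|V_\theta^\pi-\ip{d^\pi}{\hat r_\theta}|\le2\sigma$.
\item[(b)] Let $\theta,\theta'\in\Theta$ and $\ell=L(1+\|\theta\|_0+\|\theta'\|_0)$. Let $f$ be either $\hat v_\theta^*-\hat v_{\theta'}^*$ or $\hat v_\theta^*-\hat v_\theta^{\pi_{\theta'}}$. Then for all $x\notin B$,
\begin{equation}\label{eq:bern}
|\xi_f(x)|\le\sqrt{\frac{2\ell\Var_x(f)}{n(x)}}+\frac{2\ell\|f\|_\infty}{n(x)} .
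\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Condition on the first pass, which fixes $B$ and the numbers $n(x)$. We analyze the model built from the first $n(x)$ entries of each replay list, whether or not they are revealed. These entries are independent across triples. On the event of Lemma~\ref{lem:cov}, this model is the one that the algorithm returns.

For (b), let $x$ be at step $h$. Backward induction computes values and greedy actions at steps after $h$ from the data at those steps alone. So $f_{h+1}$ is independent of the data at $x$. By Lemma~\ref{lem:conc}(b), inequality \eqref{eq:bern} fails with probability at most $2e^{-\ell}$. By \eqref{eq:par}, at most $(mT)^k$ members of $\Theta$ have $k$ nonzero entries. Hence
\[
\sum_{\theta\in\Theta}e^{-L\|\theta\|_0}\le\sum_{k\ge0}(mT)^{-3k}\le2 .
\]
A union bound shows that (b) fails with probability at most $16HSAe^{-L}$.

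For (a), Hoeffding's inequality gives $|\hat r_i(x)-r_i(x)|\le\sqrt{L/n(x)}$ for all $i$ and all $x\notin B$, except with probability $2mHSAe^{-2L}$. Stopping at $B$ loses at most $H\sum_{x\in B}d^\pi(x)$ of the value. So \eqref{eq:cov} and Cauchy--Schwarz give
\[
|V_i^\pi-\ip{d^\pi}{\hat r_i}|\le Hn_0\kappa+\sqrt{HL\kappa}\le\sigma^2+\sigma\le2\sigma .
\]
The last step uses $\sigma\le1$, which follows from $\eps\le1$. Since $\|\theta\|_1\le1$, part (a) follows. The two new failure probabilities sum to less than $\delta/2$.
\end{proof}

We work on the event of Lemma~\ref{lem:event} from now on. The rest of this appendix section is deterministic, which is why the result holds for all $\lambda,\mu,\iota$ at once.

\begin{lemma}[Total Variance]\label{lem:var}
Suppose that $f$ satisfies \eqref{eq:bern} for all $x\notin B$, and let $\beta\ge\ell\kappa\|f\|_\infty$. Then for every $\pi\in\Pi$,
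\[
\ip{d^\pi}{|\xi_f|}\le4\sqrt{\beta\,\ip{d^\pi}{|f-\hat Pf|}}+8\beta .
\]
\end{lemma}

\begin{proof}
Put $E=\ip{d^\pi}{|\xi_f|}$ and $G=\ip{d^\pi}{|f-\hat Pf|}$. Applying \eqref{eq:flow} to $f^2$ shows that $\ip{d^\pi}{P^\circ(f^2)}\le\ip{d^\pi}{f^2}$. Therefore
\[
\ip{d^\pi}{\Var(f)}\le\ip{d^\pi}{f^2-(P^\circ f)^2}\le2\|f\|_\infty\ip{d^\pi}{|f-P^\circ f|}\le2\|f\|_\infty(G+E).
\]
Sum \eqref{eq:bern} against $d^\pi$, and use Cauchy--Schwarz and \eqref{eq:cov}. This gives
\[
E\le2\sqrt{\beta(G+E)}+2\beta\le2\sqrt{\beta G}+E/2+4\beta .
\]
Rearranging proves the lemma.
\end{proof}

\begin{lemma}[Optimal Values]\label{lem:chain}
For all $\theta\in\Theta'$ and $\pi\in\Pi$,
\[
\ip{d^\pi}{|\xi_{\hat v^*_\theta}|}\le26\sigma\qquad\text{and}\qquad V_\theta^\pi\le\hat V_\theta^*+28\sigma .
\]
\end{lemma}

\begin{proof}
Let $\theta(0)=0$ and $\theta(j)=\lfloor\theta\rfloor_j$ for $j\in[J]$. Then $\theta(j-1)\le\theta(j)\le\theta(J)=\theta$. Put
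\[
v^j=\hat v^*_{\theta(j)},\qquad f^j=v^j-v^{j-1},\qquad\Xi=\sum_{j=1}^J\ip{d^\pi}{|\xi_{f^j}|}.
\]
Since $v^0=0$, we have $\ip{d^\pi}{|\xi_{v^j}|}\le\Xi$ for every $j$.

By Lemma~\ref{lem:round}, $\|f^j\|_\infty\le H\|\theta(j)-\theta(j-1)\|_1\le H2^{1-j}$. Also, $f^j$ satisfies \eqref{eq:bern} with $\ell\le L(1+R2^j+R2^{j-1})\le2LR2^j$. So Lemma~\ref{lem:var} applies to every $f^j$ with
\[
\beta=4RHL\kappa=4\sigma^2/(HL^2).
\]
The Bellman optimality equation gives $v^j-\hat Pv^j\ge\hat r_{\theta(j)}\ge0$. By \eqref{eq:flow},
\[
\ip{d^\pi}{v^j-\hat Pv^j}=v^j_1(s_1)-\ip{d^\pi}{\xi_{v^j}}\le H+\Xi .
\]
Hence $\ip{d^\pi}{|f^j-\hat Pf^j|}\le2(H+\Xi)$. Summing Lemma~\ref{lem:var} over the $J\le L$ levels and using \eqref{eq:par}, we get
\[
\Xi\le12\sigma\sqrt{1+\Xi/H}+\frac{32\sigma^2}{HL}\le13\sigma+\frac\Xi2 .
\]
So $\Xi\le26\sigma$, which is the first claim. Finally, \eqref{eq:flow} for $v^J$ gives $\hat V_\theta^*\ge\ip{d^\pi}{\hat r_\theta}-\Xi$. Lemma~\ref{lem:event}(a) now gives the second claim.
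\end{proof}

\begin{lemma}[Evaluation of Sparse Mixtures]\label{lem:eval}
Let $\theta\in\Theta'$. Let $\pi$ be a mixture of policies $\pi_{\theta'}$ with $\theta'\in\Theta$ and $\|\theta'\|_0\le k$. Then
\[
|\hat V_\theta^\pi-V_\theta^\pi|\le30\sigma+2\sigma\sqrt{\frac{(1+\|\theta\|_0+k)(\hat V_\theta^*-\hat V_\theta^\pi)}{RH}} .
\]
In particular, $|\hat V_i^*-V_i^*|\le30\sigma$ for all $i$.
\end{lemma}

\begin{proof}
Values are linear in the mixture and the square root is concave. So we may assume that $\pi=\pi_{\theta'}$. Put
\[
f=\hat v_\theta^*-\hat v_\theta^\pi,\qquad g=f_1(s_1)=\hat V_\theta^*-\hat V_\theta^\pi,\qquad E=\ip{d^\pi}{|\xi_f|}.
\]
Let $K=1+\|\theta\|_0+\|\theta'\|_0\le3RH/\zeta$. Since $0\le f\le H$, Lemma~\ref{lem:var} applies with
\[
\beta=HLK\kappa\le\frac{\sigma^2K}{16RH}.
\]
On the support of $d^\pi$ we have $\hat v_\theta^\pi-\hat P\hat v_\theta^\pi=\hat r_\theta$, and hence $f-\hat Pf\ge0$ there. So \eqref{eq:flow} gives
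\[
\ip{d^\pi}{|f-\hat Pf|}=g-\ip{d^\pi}{\xi_f}\le g+E .
\]
Therefore $E\le4\sqrt{\beta(g+E)}+8\beta\le4\sqrt{\beta g}+E/2+16\beta$. Using $32\beta\le6\sigma^2/\zeta\le2\sigma$, we obtain
\[
E\le8\sqrt{\beta g}+32\beta\le2\sigma\sqrt{Kg/(RH)}+2\sigma .
\]
Applying \eqref{eq:flow} to $\hat v_\theta^\pi=\hat v^*_\theta-f$ gives
\[
\hat V_\theta^\pi-\ip{d^\pi}{\hat r_\theta}=\ip{d^\pi}{\xi_{\hat v_\theta^*}-\xi_f}.
\]
By Lemma~\ref{lem:chain}, this is at most $26\sigma+E$ in absolute value. Lemma~\ref{lem:event}(a) adds $2\sigma$, which proves the first claim.

Taking $\theta=\theta'=e_i$ gives $V_i^*\ge\hat V_i^*-30\sigma$. Lemma~\ref{lem:chain} gives $V_i^*\le\hat V_i^*+28\sigma$.
\end{proof}

\begin{lemma}[Descent and Sparsity]\label{lem:fw}
Let $\lambda\in\Lambda_R$. Algorithm~\ref{alg:plan} stops after at most $12LH^2/\zeta^2$ updates. Let $\hat y$ be its last vector $y^q$, let $\tau=\max_i\hat y_i$, and let $k=\max_q\|\theta^q\|_0$. Then
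\[
(2+k)\,\tau\le7RH\,\nu L/\zeta .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:round}, replacing the weights $w^q\odot\lambda$ by $\theta^q$ changes the value difference of any two policies by at most $H2^{-J}=\zeta$.

At an update we have $g_q>2\zeta$ and $0<\eta_q\le1$. Hence
\[
\ip{w^q}{y^{q+1}-y^q}\le-\eta_q(g_q-\zeta)\le-\eta_qg_q/2,\qquad\|y^{q+1}-y^q\|_\infty\le\eta_qH .
\]
Lemma~\ref{lem:lse} and $\nu\ge\zeta/L$ give
\begin{equation}\label{eq:desc}
\Phi_\nu(y^{q+1})\le\Phi_\nu(y^q)-\frac{g_q^2\zeta}{8LH^2}.
\end{equation}
Let $b_q\ge0$ be the excess of $\Phi_\nu(y^q)$ over the minimum of the smoothed empirical objective. Convexity gives $b_q\le g_q+\zeta$. So $g_q\ge\frac23\max\{b_q,3\zeta\}$ at every update, and
\[
b_{q+1}\le b_q-a\max\{b_q,3\zeta\}^2,\qquad\text{where }a=\zeta/(18LH^2).
\]
While $b_q$ is positive, $1/b_q$ grows by at least $a$ per update. So $b_q\le3\zeta$ after $6LH^2/\zeta^2$ updates. Each further update lowers $b_q$ by at least $9a\zeta^2$, so there are at most $6LH^2/\zeta^2$ more.

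For the second claim, \eqref{eq:desc} gives $\Phi_\nu(y^q)\ge\Phi_\nu(\hat y)\ge\tau$ for all $q$. If $\theta_i^q>0$, then $w_i^q\ge4^{-J}/R\ge e^{-L}$. Since $w_i^q=\exp((y_i^q-\Phi_\nu(y^q))/\nu)$, this forces $y_i^q\ge\tau-\nu L$. The entries of $y^q$ are nonnegative and sum to at most $2RH$. Therefore $k(\tau-\nu L)\le2RH$. Finally, $k\le RH/\zeta$, $\tau\le2H$ and $\nu L/\zeta\ge1$, so
\[
(2+k)\tau\le4H+2RH+RH\nu L/\zeta\le7RH\nu L/\zeta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:R}}

\begin{proof}
The iteration bound is in Lemma~\ref{lem:fw}, whose proof does not use the concentration event. Now fix any $\lambda\in\Lambda_R$, $\mu\ge0$ and $\iota\in[0,1]$. Let $\hat\pi,\hat y,w,\theta$ be the last iterates of Algorithm~\ref{alg:plan}, and let $k,\tau$ be as in Lemma~\ref{lem:fw}. For $\pi\in\Pi$, define $y(\pi)_i=\lambda_i(\hat V_i^*+\iota-V_i^\pi)$.

\textbf{Part 1) The second-order term.} Apply Lemma~\ref{lem:eval} to the weights $e_i$ and the mixture $\hat\pi$. We have $\lambda_i^2(\hat V_i^*-\hat V_i^{\hat\pi})\le\hat y_i\le\tau$. So Lemma~\ref{lem:fw} gives
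\[
|y(\hat\pi)_i-\hat y_i|=\lambda_i|\hat V_i^{\hat\pi}-V_i^{\hat\pi}|\le30\sigma+2\sigma\sqrt{\frac{(2+k)\tau}{RH}}\le36\sigma\sqrt{\frac{\nu L}\zeta}\le\sqrt{\nu\zeta}.
\]
The last step is \eqref{eq:par}. Thus $\|y(\hat\pi)-\hat y\|_\infty^2/(2\nu)\le\zeta$.

\textbf{Part 2) The first-order term.} The stopping rule gives $\hat V_\theta^*-\hat V_\theta^{\hat\pi}\le2\zeta$. Also $1+\|\theta\|_0+k\le3RH/\zeta$. By Lemma~\ref{lem:eval},
\[
|\hat V_\theta^{\hat\pi}-V_\theta^{\hat\pi}|\le(30+2\sqrt6)\sigma\le35\sigma .
\]
Together with Lemma~\ref{lem:chain}, this gives $V_\theta^\pi-V_\theta^{\hat\pi}\le2\zeta+63\sigma\le3\zeta$ for every $\pi$. Undoing the rounding costs $\zeta$. Hence
\[
\ip{w}{y(\hat\pi)-y(\pi)}=V^\pi_{w\odot\lambda}-V^{\hat\pi}_{w\odot\lambda}\le4\zeta .
\]

\textbf{Part 3) Combining the two terms.} By Lemma~\ref{lem:lse} and Part 1,
\[
\Phi_\nu(y(\hat\pi))\le\Phi_\nu(\hat y)+\ip w{y(\hat\pi)-\hat y}+\zeta,\qquad
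\Phi_\nu(y(\pi))\ge\Phi_\nu(\hat y)+\ip w{y(\pi)-\hat y}.
\]
Subtracting and using Part 2 gives $\Phi_\nu(y(\hat\pi))-\Phi_\nu(y(\pi))\le5\zeta$.

Replacing each $\hat V_i^*$ by $V_i^*$ changes this difference by at most $60\sigma\le\zeta$. Replacing $\nu$ by $\mu$ increases it by at most $(\nu-\mu)\log m\le\zeta$. Therefore $\stch(\hat\pi)-\stch(\pi)\le7\zeta\le\eps$ for every $\pi\in\Pi$.
\end{proof}

\section{Proofs of the Lower Bounds in Sections~\ref{sec:main} and~\ref{sec:ext}}

In this section $T$ is the total number of episodes, and other auxiliary symbols are defined afresh.

\subsection{Common Construction}

Let $H'=\lfloor H/3\rfloor$. Since $H\ge9$, we have $H'\ge\max\{3,H/4\}$. Let $n$ be the power of two in $(S/8,S/4]$.

The initial state is a waiting state. Before step $H'$, action $1$ stays there and all other actions move to the root of a binary tree with $n$ leaves. At step $H'$, every action moves to the root. Inside the tree, action $1$ goes left and all others go right. These moves are deterministic and use $2n\le S/2$ states.

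A \emph{probe} is a reachable triple whose state is a leaf. There are $M=H'nA\ge\max\{12,HSA/32\}$ probes, and each episode visits exactly one. A probe leads to a random absorbing state. That state is reached by step $H'+2+\log_2n\le H-H'$, so the last $H'$ steps are spent in it. We call these steps the \emph{reward phase}. Unused states are unreachable, and unspecified rewards are zero.

Our instances differ only in the transition laws of the probes. So the probability $q_x(\pi)$ that $\pi$ uses probe $x$ is the same in all of them. Suppose that two instances differ only at $x$, where their laws are $P_x$ and $P'_x$. By the chain rule, the divergence between the laws of the learner's transcript is
\begin{equation}\label{eq:kl}
\mathbb E[N_x]\,\mathrm{KL}(P_x,P_x').
\end{equation}
Here $N_x$ counts the visits to $x$, the expectation is under the first instance, and $\sum_xN_x=T$.

\subsection{Proof of Theorem~\ref{thm:low1}}

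\begin{proof}
Use two absorbing states, good and bad. The first objective pays $1$ in the good state during the reward phase. In the null instance, every probe leads to the good state with probability $1/2$. In instance $x$, probe $x$ does so with probability $1/2+\alpha$ instead, where $\alpha=4\eps/H'\le1/4$.

For $\lambda=e_1$, the error of $\pi$ in instance $x$ is $\alpha H'(1-q_x(\pi))$. So the event $\{q_x(\hat\pi_{e_1})\ge3/4\}$ has probability at least $0.9$ in that instance. These $M$ events are disjoint, so their average probability in the null instance is at most $0.1$. The average total variation distance from the null instance is thus at least $0.8$.

The divergence between Bernoulli laws with means $1/2$ and $1/2+\alpha$ is at most $3\alpha^2$. Pinsker's inequality, Jensen's inequality and \eqref{eq:kl} give $0.8^2\le3\alpha^2T/(2M)$. Hence $T=\Omega(H^3SA/\eps^2)$.
\end{proof}

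\subsection{Lemmas for Theorem~\ref{thm:lowR}}

Put $\rho=14\eps/H'$ and $\alpha=80\rho$. Since $\eps\le10^{-5}$ and $H'\ge3$, we have $\alpha\le1/80$. Let $k$ be the largest power of two not exceeding $\min\{R/6,S/4,\alpha^{-2}\}$. If $C$ is large enough, then $k$ exists, $k=\Omega(D)$ and $k\ge8\log M$.

Let $(\phi_{ij})$ be a $k\times k$ Hadamard matrix. Give each probe $x$ a codeword $c(x)\in\{\pm1\}^k$ so that distinct codewords differ in at least $k/4$ places. Greedy selection achieves this, because a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}\le1/M$ of the cube.

\head{Transitions.} The absorbing states are the pairs $(j,\omega)\in[k]\times\{\pm1\}$. An instance is given by signs $z=(z_{x,j})$. In it, probe $x$ leads to $(j,\omega)$ with probability $(1+\alpha\omega z_{x,j})/(2k)$.

\head{Rewards.} Action $1$ has sign $b=1$, and all other actions have sign $b=-1$. Put $\chi_0(j,\omega)=1$ and $\chi_i(j,\omega)=\phi_{ij}\omega$ for $i\in[k]$. There are two kinds of objectives.
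\begin{itemize}
\item For $0\le i\le k$ and $\varsigma=\pm1$, the \emph{moment objective} $(i,\varsigma)$ pays $(1+\varsigma\chi_i(j,\omega)b)/2$ at each step of the reward phase.
\item For $l\in[k]$ and $\varsigma=\pm1$, the \emph{selector} $(l,\varsigma)$ pays the same as moment objective $(0,+1)$. In addition, it pays $1$ at each probe $x$ with $c(x)_l=\varsigma$.
\end{itemize}
This uses $4k+2\le R\le m$ objectives, and no reward depends on $z$. In instance $z$, write the value of moment objective $(i,\varsigma)$ as $H'(1+\varsigma v_i^z(\pi))/2$. Thus $v_i^z(\pi)$ is the expected average of $\chi_ib$ over the reward phase. The optimal value of each moment objective is $H'$.

\begin{lemma}[Moment Matching]\label{lem:match}
Fix a probe $x$ and $u\in\{0,\pm1\}^k$. Put $a_0=0$ and $a_i=\frac1{2k}\sum_j\phi_{ij}u_j$ for $i\in[k]$. There is a preference $\lambda\in\Lambda_R$ such that, in every instance $z$, every $\eps$-optimal policy $\pi$ for $\tch$ satisfies
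\[
\max_{0\le i\le k}|v_i^z(\pi)-a_i|\le\rho,\qquad1-q_x(\pi)\le56\eps .
\]
\end{lemma}

\begin{proof}
Give moment objective $(i,\varsigma)$ the weight
\[
\lambda_{i,\varsigma}=\frac{H'/4}{\iota+H'(1-\varsigma a_i)/2}.
\]
Since $|a_i|\le1/2$, this weight lies in $[1/7,1]$. Give each selector $(l,c(x)_l)$ the weight $\lambda_{0,+1}$, and give all other objectives weight zero. Then $\lambda\in\Lambda_R$. The selectors with positive weight have optimal value $H'+1$.

Let $p_l$ be the probability that $\pi$ uses a probe $x'$ with $c(x')_l\ne c(x)_l$. The terms of positive weight in the maximum defining $\tch(\pi)$ are
\[
\frac{H'}4+\lambda_{i,\varsigma}\,\varsigma\,\frac{H'}2\big(a_i-v_i^z(\pi)\big)\qquad\text{and}\qquad\frac{H'}4+\lambda_{0,+1}\Big(p_l-\frac{H'}2v_0^z(\pi)\Big).
\]
Both signs $\varsigma$ occur, so $\tch\ge H'/4$.

Consider the policy that uses probe $x$ and, in state $(j,\omega)$, plays a sign with mean $\omega u_j/(2(1+\alpha\omega z_{x,j}))$. It has $v^z_i=a_i$ for all $i$ and $p_l=0$ for all $l$. So the minimum of $\tch$ is $H'/4$.

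For an $\eps$-optimal $\pi$, the first family of terms gives $|v_i^z(\pi)-a_i|\le14\eps/H'=\rho$. The second family then gives $p_l\le14\eps$. The distance of the code gives $\frac1k\sum_lp_l\ge(1-q_x(\pi))/4$, which completes the proof.
\end{proof}

Say that a rule $\lambda\mapsto\hat\pi_\lambda$ \emph{solves} $z$ if it satisfies \eqref{eq:goal} on $\Lambda_R$ in instance $z$.

\begin{lemma}[Identification]\label{lem:ident}
If one rule solves both $z$ and $z'$, then for every probe $x$, the vectors $z_x$ and $z'_x$ differ in at most $k/10$ places.
\end{lemma}

\begin{proof}
Put $u=(z_x-z'_x)/2$, so that $\|u\|_2^2$ is the number of differences. Let $\pi$ be the rule's answer to the preference of Lemma~\ref{lem:match} for $x$ and $u$.

Let $b_{x',j,\omega}\in[-1,1]$ be the expected average sign that $\pi$ plays in the reward phase, given the probe $x'$ and the absorbing state $(j,\omega)$. Set it to zero if $q_{x'}(\pi)=0$. All other transitions are deterministic, so this quantity does not depend on the instance, even if $\pi$ is history-dependent. Put
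\[
b^\pm_{x',j}=\frac{b_{x',j,+1}\pm b_{x',j,-1}}2,\qquad\bar b=\sum_{x'}q_{x'}(\pi)\,b^-_{x'}\in[-1,1]^k .
\]
Summing over $\omega$ gives
\[
v_0^z(\pi)=\frac1k\sum_{x',j}q_{x'}(\pi)\big(b^+_{x',j}+\alpha z_{x',j}b^-_{x',j}\big),\qquad v_i^z(\pi)=\frac1k\sum_j\phi_{ij}\psi_j\quad(i\in[k]),
\]
where $\psi_j=\sum_{x'}q_{x'}(\pi)(b^-_{x',j}+\alpha z_{x',j}b^+_{x',j})$. Note that $|\psi_j-\bar b_j|\le\alpha$.

By orthogonality of the Hadamard matrix and Lemma~\ref{lem:match},
\[
\frac1k\|\psi-u/2\|_2^2=\sum_{i\in[k]}(v_i^z(\pi)-a_i)^2\le k\rho^2 .
\]
Cauchy--Schwarz then gives
\begin{equation}\label{eq:l1}
\frac{\ip u{\bar b}}k\ge\frac{\|u\|_2^2}{2k}-\sqrt k\,\rho-\alpha .
\end{equation}
On the other hand, Lemma~\ref{lem:match} applies in both instances, so
\begin{equation}\label{eq:l2}
2\rho\ge v_0^z(\pi)-v_0^{z'}(\pi)=\frac\alpha k\sum_{x'}q_{x'}(\pi)\ip{z_{x'}-z'_{x'}}{b^-_{x'}}\ge\frac{2\alpha}k\ip u{\bar b}-4\alpha(1-q_x(\pi)).
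\end{equation}
The last step holds because $z_{x'}-z'_{x'}-2u$ vanishes for $x'=x$ and otherwise has entries in $[-4,4]$. Combining \eqref{eq:l1} and \eqref{eq:l2}, we obtain
\[
\frac{\|u\|_2^2}{2k}\le\frac\rho\alpha+112\eps+\sqrt k\,\rho+\alpha .
\]
Each of the four terms is at most $1/80$. Hence $\|u\|_2^2\le k/10$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowR}}

\begin{proof}
Draw $z$ uniformly and run a correct algorithm. Let $\hat z$ be the first instance, in a fixed order, that its output rule solves. If there is none, let $\hat z$ be arbitrary. With probability at least $0.9$ the rule solves $z$. In that case, Lemma~\ref{lem:ident} shows that $\hat z$ is wrong on at most a tenth of the $Mk$ signs. So the expected fraction of wrong signs is at most $1/5$.

Let $\overline{\mathrm{TV}}$ be the total variation distance between the transcript laws for $z$ and for $z$ with sign $(x,j)$ flipped, averaged over $z,x,j$. Pairing these instances, as in Assouad's lemma, shows that the expected fraction of wrong signs is at least $(1-\overline{\mathrm{TV}})/2$. Thus $\overline{\mathrm{TV}}\ge3/5$.

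Flipping one sign changes the law of one probe, with divergence
\[
\frac\alpha k\log\frac{1+\alpha}{1-\alpha}\le\frac{3\alpha^2}k .
\]
Pinsker's inequality, Jensen's inequality and \eqref{eq:kl} give $(3/5)^2\le3\alpha^2T/(2Mk)$. Therefore
\[
T\ge\frac{6Mk}{25\alpha^2}=\Omega\Big(\frac{DH^3SA}{\eps^2}\Big).\qedhere
\]
\end{proof}

\section{Other Supporting Lemmas}

\begin{lemma}\label{lem:conc}
Let $\ell>0$. In (a) and (b), $\bar Y$ is the average of $n$ i.i.d.\ copies of $Y$.
\begin{itemize}
\item[(a)] If $Y\in[0,1]$, then $|\sqrt{\bar Y}-\sqrt{\mathbb EY}|\le\sqrt{\ell/n}$ with probability at least $1-2e^{-\ell}$.
\item[(b)] If $|Y|\le b$, then $|\bar Y-\mathbb EY|\le\sqrt{2\ell\Var(Y)/n}+2b\ell/n$ with probability at least $1-2e^{-\ell}$.
\item[(c)] Let $Y_1,\dots,Y_T\in[0,1]$ be adapted to a filtration, with conditional means $p_1,\dots,p_T$. Let $\eta>0$. Each of the following holds with probability at least $1-e^{-\ell}$:
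\[
\sum_tY_t\le2\sum_tp_t+\ell,\qquad\sum_tp_t\le(1+\eta)\sum_tY_t+(1+1/\eta)\ell .
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (a), \cite[Theorem~1]{hoef} bounds each tail of $\bar Y$ at level $u$ by $\exp(-n\,\mathrm{kl}(u,\mathbb EY))$, where $\mathrm{kl}$ is the Bernoulli divergence. The divergence dominates the squared Hellinger distance, so $\mathrm{kl}(u,v)\ge(\sqrt u-\sqrt v)^2$. Part (b) is Bernstein's inequality.

For (c), convexity bounds the conditional mean of $e^{sY_t}$ by $\exp((e^s-1)p_t)$ for every real $s$. By Markov's inequality, $s\sum_tY_t-(e^s-1)\sum_tp_t\le\ell$ with probability at least $1-e^{-\ell}$. Take $s=1$ for the first bound. For the second, take $s=-\eta$ and use $1-e^{-\eta}\ge\eta/(1+\eta)$.
\end{proof}

\begin{lemma}\label{lem:lse}
Let $0\le\mu\le\nu$ with $\nu>0$. The function $\Phi_\mu$ is convex and $1$-Lipschitz for $\|\cdot\|_\infty$, and $\Phi_\mu\le\Phi_\nu\le\Phi_\mu+(\nu-\mu)\log m$. The gradient $w=\nabla\Phi_\nu(y)$ has entries $w_i=\exp((y_i-\Phi_\nu(y))/\nu)$. For all $z\in\mathbb R^m$,
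\[
0\le\Phi_\nu(y+z)-\Phi_\nu(y)-\ip wz\le\frac{\|z\|_\infty^2}{2\nu}.
\]
\end{lemma}

\begin{proof}
The first claims follow from the Gibbs formula $\Phi_\mu(y)=\max_{w\in\Delta_m}\{\ip wy-\mu\sum_iw_i\log w_i\}$, because entropy lies in $[0,\log m]$. Differentiation gives the gradient. Finally, $\Phi_\nu(y+z)-\Phi_\nu(y)=\nu\log\sum_iw_ie^{z_i/\nu}$. The lower bound is then Jensen's inequality, and the upper bound is Hoeffding's lemma.
\end{proof}

\end{document}
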